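# Universal Exponential Statistics of Victory Margins in Competitive Many-Seat Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaled victory margins from many countries have been reported to follow one curve, derived for three candidates with independent uniform weights. We ask when the law of the margin is free of such modeling choices. Treating scores as continuous, we call an election competitive if narrowing a result never lowers its probability density. No independence is assumed. With $m$ seats, $n$ candidates and $r=\min(m,n-m)$, we prove that in every competitive election the margin between the last winner and the first loser is within total variation distance $O(r^{-2/3})$ of a mixture of exponentials. If the density is also log-concave, the scaled margin is within the same distance of the parameter-free law $e^{-x}$. The rate is optimal, so the law is universal over this class exactly when $r\to\infty$. For a single seat we give sharp distribution-free bounds and, in the log-concave case, a sufficient condition for the exponential limit.

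---

An election compresses the choices of many interacting people into a short list of numbers. A statistic of this list is universal if its distribution, after rescaling, does not depend on how the list was produced. Vote counts show such behavior in some electoral systems [1] but not in others [2]. Pal, Kumar and Santhanam [3,4] found a more robust example in the ratio $\mu=M/T$ of the victory margin to the turnout. In data from 32 countries, the density $F(x)$ of $x=\mu/\langle\mu\rangle$ follows the prediction of their Random Voting Model (RVM), in which three candidates receive independent uniform weights. Their derivation removes the dependence on turnout, but the curve still depends on the weights and on the number of candidates. They suggested that competition among many contenders is itself the source of the universality.

A margin is a spacing between order statistics. Exponential limits for spacings are known for independent samples from a regular parent law [5,6], and mixtures of exponentials arise for conditionally independent samples [7]. Diaconis and Freedman [8] obtained such mixtures, with a rate, for densities that are *invariant* under transfers between coordinates. For densities that are only *monotone* under transfers, reliability theory provides one-sided stochastic comparisons [9,10]. We know of no exponential approximation for this last class, although it expresses competition in a natural way.

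In this Letter, we show that monotonicity is enough when winners and losers are both numerous, and we find the exact order of the worst-case error. We also show that having many contenders is not enough when the number of seats is fixed. All proofs are in the Supplemental Material.

Consider an electoral unit in which the $m$ highest of $n$ scores win, with $1\le m<n$. The scores may be vote shares or vote totals. As in the large-turnout limit of Ref. [3], they are continuous. Rank them as $v_1\ge\dots\ge v_n$, let $\bar v$ be their average, and put

$$s_j=v_j-v_{j+1},\qquad \Lambda_i=\sum_{j\le i}(v_j-\bar v),\qquad r=\min(m,n-m).$$

The margin is $s_m$, which equals $\mu$ when the scores are shares. The lead $\Lambda_i$ of the top $i$ candidates depends only on the gaps $s=(s_1,\dots,s_{n-1})$. A result $s'$ is *closer* than $s$ if $\Lambda_i(s')\le\Lambda_i(s)$ for all $i$. This is the majorization order, generated by small transfers from a stronger candidate to a weaker one [11]. We call the election *competitive* if $s$ has a density $f$ such that

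$$f(s')\ge f(s)\quad\text{whenever $s'$ is closer than $s$}. \tag{1}$$

Condition (1), known as Schur-concavity, concerns only the ranked result. It holds for the RVM and for its variants with any symmetric log-concave joint density of weights. It holds for every symmetric log-concave density of shares. It also survives pooling over units with different turnouts and different laws (Sec. S1). It does exclude electorates dominated by safe seats, since it forces the density of the margin to be nonincreasing.

Let $E_1,E_2,\dots$ be independent exponential variables of mean one. Let $\mathcal M_k$ be the set of laws of $(\Theta E_1,\dots,\Theta E_k)$, where $\Theta>0$ is any independent random scale. We write $d$ for total variation distance, $\langle\cdot\rangle$ for expectation, and $c,C$ for positive absolute constants.

**Theorem 1.** *Let $1\le k\le r^{2/3}$. In every competitive election,*

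$$d\big((s_m,\dots,s_{m+k-1}),\,\mathcal M_k\big)\le C\,k\,r^{-2/3}. \tag{2}$$

*Conversely, for all such $n,m,k$ there is a symmetric log-concave distribution of vote shares for which this distance is at least $c\,k\,r^{-2/3}$.*

Thus, when $r$ is large, all details of the election reach the margin and its neighboring gaps through a single scale $\Theta$. The scale must be allowed to be random, because different units can be pooled. Log-concavity removes this freedom.

**Theorem 2.** *If the election is competitive and $f$ is log-concave, the density $F$ of $x=s_m/\langle s_m\rangle$ satisfies*

$$\int_0^\infty|F(x)-e^{-x}|\,dx\le C\,r^{-2/3}. \tag{3}$$

By Theorem 1 with $k=1$, this rate is optimal too. Theorem 2 also gives a many-seat form of the finding in Ref. [3] that turnouts govern margins. Suppose that the shares satisfy its hypotheses at each turnout $T$, with a common mean $\langle\mu\rangle$, and that $\langle T\rangle<\infty$. Averaging Eq. (3) over $T$ shows that $M/\langle M\rangle$ is within distance $Cr^{-2/3}$ of $E_1T/\langle T\rangle$, with $E_1$ independent of $T$.

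The exponent comes from a balance of two errors. Near rank $m$, consecutive gaps enter every lead $\Lambda_i$ with coefficients that differ by a fraction $O(1/r)$. The density therefore barely distinguishes between different ways of dividing a fixed total among $L$ such gaps. A uniform division would make the margin exponential up to an error $1/L$. The lack of uniformity causes an error of order $L/r$, but most of this only changes $\Theta$. By doubling the window repeatedly, we show that the remainder is of order $\sqrt L/r$. The two errors balance at $L\sim r^{2/3}$.

For a fixed number of seats, no single law covers the log-concave class, however many candidates stand. The density $f\propto e^{-\Lambda_1}$ gives exactly $F(x)=e^{-x}$, while Theorem 1 supplies an example at a fixed distance from it. Competitiveness nevertheless imposes exact bounds, of the type familiar from Refs. [9,10]. For $2\le L\le n-m$, define

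$$\theta_+=\frac1L\sum_{j=m}^{m+L-1}\frac jm\,s_j,\qquad \theta_-=\frac1L\sum_{j=m}^{m+L-1}\frac{n-j}{n-m}\,s_j .$$

**Theorem 3.** *(i) In every competitive election, for $0\le x\le L$,*

$$\mathbb P(s_m>x\theta_+)\le(1-x/L)^{L-1}\le\mathbb P(s_m>x\theta_-). \tag{4}$$

*Each bound is attained by some competitive election.*

*(ii) Consider a sequence of competitive single-seat elections with log-concave $f$. Suppose that, for some choice of $L\to\infty$, either $\langle\theta_+\rangle/\langle s_1\rangle\to1$ or $\langle\theta_-\rangle/\langle s_1\rangle\to1$. Then $\int|F-e^{-x}|\,dx\to0$.*

The additional condition in (ii) involves only mean gaps. It holds if $\langle s_j\rangle\propto1/j$ or $\langle s_j\rangle\propto1/(n-j)$ over the top $L$ ranks. These are the profiles of the Gumbel and uniform edges, the two cases in which independent samples have exponential top spacings [6].

Part (i) applies to pooled single-seat data with as few as three candidates. For $m=1$ and $L=2$, it says that $(v_1-v_2)/(v_1+v_2-2v_3)$ exceeds $u\in[0,1]$ with probability at most $1-u$. A violation shows a lack of competitiveness in the sense of Eq. (1), though not its cause.

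For the single-seat RVM with $n$ candidates, we find (Sec. S6)

$$\mathbb P(\mu>t)=\prod_{j=1}^{n-1}\frac{1-t}{1+jt},\qquad 0\le t\le1. \tag{5}$$

The curve of Ref. [3] is the case $n=3$, and the scaled law tends to the exponential as $n\to\infty$. Numerically, the scaled survival function at $n=3$ is already within about $0.015$ of $e^{-x}$.

In summary, one monotonicity condition forces the margin to be exponential up to a random scale when winners and losers are both numerous. Log-concavity fixes the scale, and the worst-case error has order $r^{-2/3}$. The constants are not optimized and no election data are analyzed here. In particular, Theorems 1 and 2 do not account for the collapse observed with few candidates, which must rest on more than Eq. (1) and log-concavity. They give predictions for large multi-member districts and long open lists.

---

# Supplemental Material

The sections below prove the statements of the Letter. The constants $c,C$ may change from line to line.

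## S1. Competitive Elections: Description

Expressing the scores through the gaps gives

$$\Lambda_i=\sum_{j=1}^{n-1}G_{ij}s_j,\qquad G_{ij}=\frac1n\min\{j(n-i),\,i(n-j)\}>0$$

for $1\le i\le n-1$. For each fixed $i$,

$$G_{ij}/j\ \text{ is nonincreasing in } j,\qquad G_{ij}/(n-j)\ \text{ is nondecreasing in } j. \tag{S1}$$

Let $\nu_\ell$ be the uniform law on the probability vectors $\alpha=(\alpha_1,\dots,\alpha_\ell)$. We use three published results.

1. Marginals of log-concave functions are log-concave [12]. In particular, a log-concave density on the line has a log-concave survival function.
2. Under $\nu_\ell$, for $k\le\ell$, the vector $(\ell\alpha_1,\dots,\ell\alpha_k)$ is within distance $Ck/\ell$ of $(E_1,\dots,E_k)$ [8].
3. The empirical distribution function of $N$ independent samples differs somewhere from the true one by more than $y$ with probability at most $2e^{-2Ny^2}$ [13].

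Define

$$\xi(\alpha)=\sqrt\ell\,\max_{i\le\ell}|\alpha_1+\dots+\alpha_i-i/\ell|.$$

For $\ell\ge2$, the first $\ell-1$ partial sums are the order statistics of $\ell-1$ uniform variables. Also $i/\ell$ lies between $(i-1)/(\ell-1)$ and $i/(\ell-1)$. Result 3 therefore gives

$$\nu_\ell(\xi>y)\le2e^{-y^2}. \tag{S2}$$

We now check the examples in the Letter. Suppose that the scores have a symmetric log-concave density, on $\mathbb R^n$ or on a hyperplane of fixed total. By Result 1, so do the centered scores, and $f$ is log-concave. A closer centered vector is a convex combination of permutations of the original one [11], so Eq. (1) holds.

If positive weights have a symmetric log-concave density $\varphi$, the normalized shares $v$ have density proportional to $\int_0^\infty t^{n-1}\varphi(tv)\,dt$. Each integrand satisfies Eq. (1), and hence so does the integral. This covers the RVM. Finally, Eq. (1) is preserved by rescaling and by mixing densities.

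## S2. Comparing Neighboring Gaps with Uniform Spacings

For a window $I=\{m,\dots,m+\ell-1\}$, write $(s_j)_{j\in I}=\ell\theta\alpha$. Here $\theta=\theta_\ell$ is the mean of these gaps and $\alpha$ is a probability vector.

**Lemma S1.** *Consider a competitive election, with $\ell\ge2$ and $\varepsilon=\ell^{3/2}/r\le1/8$. Let $W>0$ be smooth, with $|\theta W'(\theta)|\le A\ell\,W(\theta)$ and $\langle W(\theta)\rangle<\infty$. Suppose that, for all $\theta$ and $\alpha$,*

$$\int\psi(\theta,\cdot)\,d\nu_\ell=0,\qquad|\psi(\theta,\alpha)|\le W(\theta)\,(1+\xi(\alpha)^2).$$

*Then $|\langle\psi\rangle|\le C_A\,\varepsilon\,\langle W\rangle$, where $C_A$ depends only on $A$.*

*Proof.* Let $\bar G_i$ be the average of $G_{ij}$ over $j\in I$. In the window we have $j\ge r$ and $n-j\ge r/2$, and its length is $\ell\le r/8$. By Eq. (S1), any two values of $G_{ij}$ in the window are within a factor of two, and consecutive values differ by at most $4\bar G_i/r$. Summation by parts gives

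$$\Big|\sum_{j\in I}G_{ij}\alpha_{j-m+1}-\bar G_i\Big|\le\frac t2\,\bar G_i,\qquad t=t(\alpha)=\frac{8\sqrt\ell\,\xi(\alpha)}r\le1 .$$

The contribution of the window to each $\Lambda_i$ thus lies between $\ell\theta e^{-t}\bar G_i$ and $\ell\theta e^{t}\bar G_i$. These are the contributions of $\ell$ equal gaps of size $\theta e^{-t}$ and $\theta e^{t}$.

Let $f_I$ be the integral of $f$ over the gaps outside $I$, and put $q(\theta)=f_I(\theta,\dots,\theta)$. By Eq. (1), $q$ is nonincreasing and

$$q(\theta e^{t})\le f_I(\ell\theta\alpha)\le q(\theta e^{-t}). \tag{S3}$$

The law of $(\theta,\alpha)$ is $K\theta^{\ell-1}f_I(\ell\theta\alpha)\,d\theta\,d\nu_\ell$ for a constant $K$. Set

$$J(u)=K\int_0^\infty W(\theta)\,\theta^{\ell-1}q(\theta e^{u})\,d\theta .$$

Rescaling $\theta$ and using the hypothesis on $W$, we get

$$e^{-(A+1)\ell|u|}J(0)\le J(u)\le e^{(A+1)\ell|u|}J(0).$$

At $|u|=t$ the exponent has size $B\varepsilon\xi$, where $B=8(A+1)$. The lower bound in Eq. (S3) gives

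$$\langle W\rangle\ge J(0)\int e^{-B\varepsilon\xi}\,d\nu_\ell .$$

By Eq. (S2), it follows that $J(0)\le C_A\langle W\rangle$.

Since $\psi$ has zero $\nu_\ell$-mean, we may replace $f_I(\ell\theta\alpha)$ by $f_I(\ell\theta\alpha)-q(\theta)$ in the integral for $\langle\psi\rangle$. This difference is at most $q(\theta e^{-t})-q(\theta e^{t})$ in absolute value. Hence

$$|\langle\psi\rangle|\le J(0)\int(1+\xi^2)\,2\sinh(B\varepsilon\xi)\,d\nu_\ell\le C_A\,\varepsilon\,J(0),$$

again by Eq. (S2). ∎

## S3. Computing the Distribution of the Margin

The next lemma is the main step. It concerns test functions whose mean is nonpositive under exponential gaps of every scale.

**Lemma S2.** *Consider a competitive election and let $1\le k\le r^{2/3}$. Let $h$ be a Borel function of $k$ gaps such that*

$$p(\theta):=-\langle h(\theta E_1,\dots,\theta E_k)\rangle\ge0\quad\text{for all }\theta>0 .$$

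*Suppose that either (A) $|h|\le2$, or (B) $k=1$, $h(s)=2s-1-s^2/2$, and $f$ is log-concave. Then*

$$\langle h(s_m,\dots,s_{m+k-1})\rangle\le Ckr^{-2/3}.$$

*Proof.* For $\ell\ge k$, put $h_\ell(\theta)=\int h(\ell\theta\alpha_1,\dots,\ell\theta\alpha_k)\,d\nu_\ell$. We first show that, for $|y|<1$,

$$|h_\ell+p|\le\frac{Ck}\ell+\frac{2p}{\ell+1}, \tag{S4}$$

$$p(\theta(1+y))\le8p(\theta)+Cky^2, \tag{S5}$$

$$|\theta p'(\theta)|\le C(k+p(\theta)). \tag{S6}$$

In case (A), Eq. (S4) follows from Result 2. Put $P(\sigma)=p(e^\sigma)$ and $\Gamma=E_1+\dots+E_k$. Differentiating the exponential density once or twice in $\sigma$ produces the factor $\Gamma-k$ or $(\Gamma-k)^2-\Gamma$, respectively. Hence $|P'|\le2\sqrt k$, which gives Eq. (S6), and $|P''|\le4k$. Because $P\ge0$,

$$P(\sigma+u)\le P(\sigma+u)+P(\sigma-u)\le2P(\sigma)+4ku^2 .$$

Taking $u=\ln(1+y)$ gives Eq. (S5) for $y\ge-1/2$. For $y<-1/2$ it follows from $p\le2$.

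In case (B), we have $p=(\theta-1)^2$ and $h_\ell+p=\theta^2/(\ell+1)$. The three bounds follow from $\theta^2\le2+2p$ and $\theta(1+y)-1=(\theta-1)(1+y)+y$. All expectations below are finite, since a log-concave density has finite moments.

*Doubling the window.* Put $H_\ell=\langle h_\ell(\theta_\ell)\rangle$, and suppose that $2\ell\le r^{2/3}/4$. In the coordinates $(\theta,\alpha)$ of the window of length $2\ell$,

$$\theta_\ell=\theta(1+y),\qquad y=2(\alpha_1+\dots+\alpha_\ell)-1,\qquad y^2\le2\xi^2/\ell .$$

Let $\psi=h_\ell(\theta(1+y))-h_{2\ell}(\theta)$, so that $\langle\psi\rangle=H_\ell-H_{2\ell}$. Under $\nu_{2\ell}$, the first $\ell$ coordinates are uniform on a simplex given their sum. Thus $\psi$ has zero $\nu_{2\ell}$-mean.

Put $W=p+k/\ell$. Equations (S4) and (S5) give $|\psi|\le CW(\theta)(1+\xi^2)$, and Eq. (S6) gives $|\theta W'|\le C\ell W$. So Lemma S1 applies. Moreover, Eq. (S4) gives $h_{2\ell}\le Ck/\ell-p/3$, and hence $W\le Ck/\ell-3h_{2\ell}$. Therefore, for an absolute constant $C_1$,

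$$H_\ell\le H_{2\ell}+C_1\frac{\ell^{3/2}}r\Big(\frac{Ck}\ell-3H_{2\ell}\Big).$$

Fix $c_0\in(0,1/4]$ with $3C_1c_0^{3/2}\le1$. If $2\ell\le c_0r^{2/3}$, the total coefficient of $H_{2\ell}$ lies in $[0,1]$. Writing $H^+=\max(H,0)$, we obtain

$$H_\ell^+\le H_{2\ell}^++Ck\sqrt\ell/r. \tag{S7}$$

*Summing over scales.* If $k>c_0r^{2/3}$, the lemma follows from $h\le2$, which holds in both cases. Otherwise, let $L$ be the largest of $k,2k,4k,\dots$ that does not exceed $c_0r^{2/3}$. Equation (S4) gives $H_L\le Ck/L$. Summing Eq. (S7) then gives

$$H_k\le\frac{Ck}L+\frac{Ck\sqrt L}r\le Ckr^{-2/3}.$$

For $k=1$ we have $\langle h\rangle=H_1$. For $k\ge2$, apply Lemma S1 to $\psi=h(k\theta\alpha)-h_k(\theta)$ with $W=4$. This gives $|\langle h\rangle-H_k|\le Ck^{3/2}/r\le Ckr^{-2/3}$. ∎

### A. General competitive elections

Let $I=\{m,\dots,m+k-1\}$, and let $D$ be the $L^1$ distance from $f_I$ to the convex set $\mathcal M_k$. We may assume $D>0$. By Hahn–Banach separation, there is a Borel function $h_0$ with $|h_0|\le1$ and

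$$\langle h_0(s_m,\dots,s_{m+k-1})\rangle-\sup_{\theta>0}\langle h_0(\theta E_1,\dots,\theta E_k)\rangle\ge D .$$

Subtracting this supremum from $h_0$ gives a function as in case (A) of Lemma S2. Hence $D\le Ckr^{-2/3}$, which proves Eq. (2). ∎

### B. Log-concave elections

Rescale so that $\langle s_m\rangle=1$. Case (B) of Lemma S2 gives

$$\rho:=1-\langle s_m^2\rangle/2\le Cr^{-2/3}.$$

The density $F$ is log-concave by Result 1, and it is nonincreasing because $G_{im}>0$. We show that $d(s_m,E_1)\le3\rho$, which proves Theorem 2. The use of $\rho$ to measure distance from the exponential law comes from reliability theory [14].

Let $S(x)=\int_x^\infty F$ and $R(x)=\int_x^\infty S$. As $S$ is log-concave, $\gamma=R/S$ is nonincreasing where $S>0$, and $\gamma(0)=1$. Thus $R\le S=-R'$, and so $R\le e^{-x}$. Also $\int_0^\infty(S-R)=\rho$. Consequently

$$e^{-x}-S(x)\le e^{-x}-R(x)=\int_0^xe^{y-x}(S-R)(y)\,dy\le\rho .$$

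If the set $\{F>e^{-x}\}$ is empty, the distance is zero. Otherwise, by log-concavity, it is an interval with endpoints $x_1\le x_2\le\infty$, and

$$d(s_m,E_1)=[S(x_1)-e^{-x_1}]+[e^{-x_2}-S(x_2)]. \tag{S8}$$

The second bracket is at most $\rho$. Suppose that the first is positive. Then $x_1>0$, and monotonicity gives $F\le e^{-x_1}<S(x_1)$ on $[x_1,\infty)$. Hence $S(x_1+y)\ge(1-y)S(x_1)$ for $y\ge0$, so that $\gamma(x_1)\ge1/2$. It follows that

$$\rho\ge\int_{x_1}^\infty(S-R)\ge(1-\gamma(x_1))R(x_1)=\gamma(x_1)\,(S-R)(x_1)\ge\tfrac12[S(x_1)-e^{-x_1}].$$

So the first bracket is at most $2\rho$. ∎

## S4. Elections with the Largest Deviation from Universality

Here we prove the converse in Theorem 1. Put $\eta=\epsilon r^{-1/3}$, where the absolute constant $\epsilon\in(0,1/6]$ is chosen below.

We may assume that $k-1\le\eta r/2$. Indeed, for larger $k$ we keep only the first $\lfloor\eta r/2\rfloor+1$ gaps. This cannot increase the distance from the mixtures, and it keeps at least $\epsilon k/2$ gaps.

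### A. The construction

For $0\le j\le n$, let

$$u_j=\min\Big\{\frac jm,\frac{n-j}{n-m}\Big\},\qquad y_j=\frac12\Big(\frac1m+\frac1{n-m}\Big)|j-m|,\qquad\lambda_j=u_j+y_j .$$

The sequence $\lambda_j$ is positive and affine in $j$, with $|\lambda_j-1|\le y_j$. Also $|j-m|/(2r)\le y_j\le|j-m|/r$. Define

$$a_j=\min\{u_j,(1-2\eta)\lambda_j\},\qquad b_j=\min\{u_j,(1-\eta)\lambda_j\}.$$

Both sequences are concave, vanish at $0$ and $n$, and are positive in between.

For $0<j<n$, put $\delta_j=b_j/a_j-1$. Then $0\le\delta_j\le\eta'$, where $\eta'=\eta/(1-2\eta)\in[\eta,2\eta]$. We have $\delta_j=\eta'$ when $y_j\le\eta\lambda_j$, and $\delta_j=0$ when $y_j\ge2\eta\lambda_j$. In particular,

$$\delta_j=\eta'\ \text{ if }|j-m|\le\eta r/2,\qquad\delta_j=0\ \text{ if }|j-m|\ge8\eta r. \tag{S9}$$

Take

$$f(s)\propto\Big[\exp\Big(\sum_ja_js_j\Big)+\exp\Big(\sum_jb_js_j-\sum_j\delta_j\Big)\Big]^{-1}.$$

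The identity

$$\sum_ja_js_j=\sum_i(2a_i-a_{i-1}-a_{i+1})\Lambda_i$$

has nonnegative coefficients on the right, and the same holds for $b$. Each $\Lambda_i$ is a symmetric convex function of the unranked scores. The function $\ln(e^X+e^Y)$ is convex and increasing in both arguments. So $f$ comes from a symmetric log-concave density of centered scores.

### B. Distance from every mixture

Put $z_j=a_js_j$ and $\chi(y)=1/(1+e^y)$. The density of $z$ is proportional to

$$e^{-\sum_j z_j}\,\chi\Big(\sum_j\delta_j(z_j-1)\Big).$$

Let $I=\{m,\dots,m+k-1\}$. By Eq. (S9), the sum $Z=\sum_{j\in I}z_j$ has density

$$\phi(z)=\frac1N\,\frac{z^{k-1}e^{-z}}{(k-1)!}\,\Phi(\eta'(z-k)),\qquad\Phi(y)=\langle\chi(y+Y)\rangle .$$

Here $N\le1$ is the normalization and $Y=\sum_{j\notin I}\delta_j(E_j-1)$. Again by Eq. (S9),

$$\langle Y^2\rangle\le16\eta r\cdot4\eta^2=64\epsilon^3 .$$

On $[0,1]$ we have $\chi>1/4$ and $(\ln\chi)''=-\chi(1-\chi)<-1/6$. The first three derivatives of $\chi$ are bounded on the line, so $\Phi-\chi$ and its first two derivatives are uniformly $O(\epsilon^{3/2})$. Fix $\epsilon$ so small that

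$$\Phi\ge1/5,\qquad(\ln\Phi)''\le-1/10\qquad\text{on }[0,1].$$

For $z\in[k,k+3\sqrt k]$, the argument $\eta'(z-k)$ lies in $[0,6\epsilon]\subset[0,1]$. Stirling's formula gives $\phi\ge c/\sqrt k$ on this interval.

Now let $\phi_*$ be the density of the same statistic $\sum_{j\in I}a_js_j$ under any law in $\mathcal M_k$. Then

$$\phi_*(z)=\frac{z^{k-1}}{(k-1)!}\Big\langle\int\prod_{j\in I}\frac{e^{-z\alpha_{j-m+1}/(\Theta a_j)}}{\Theta a_j}\,d\nu_k\Big\rangle .$$

So $\phi_*(z)/z^{k-1}$ is the Laplace transform of a positive measure, and is log-convex. Therefore $U=\ln(\phi_*/\phi)$ satisfies, for $z\in[k,k+\sqrt k]$,

$$U(z)-2U(z+\sqrt k)+U(z+2\sqrt k)\ge\eta^2k/10 .$$

At one of these three points, $|U|\ge\eta^2k/40$. Since $\eta^2k\le1$, this gives $|\phi_*/\phi-1|\ge\eta^2k/80$ there. Summing $|\phi-\phi_*|$ over the three points and integrating over $z\in[k,k+\sqrt k]$, we find

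$$\int|\phi-\phi_*|\,dz\ge c\,\eta^2k=c\,\epsilon^2kr^{-2/3}.$$

Passing to a statistic cannot increase total variation, so the gaps obey a lower bound of the same order.

To obtain vote shares, condition the centered scores $X_i$ on $\min_iX_i\ge-K$ and take the shares $(X_i+K)/(nK)$. Their law is symmetric and log-concave. The conditioning changes the law by an arbitrarily small distance when $K$ is large, and $\mathcal M_k$ is invariant under rescaling. This completes the proof of Theorem 1. ∎

## S5. Margin Distributions for Any Number of Seats

### A. Distribution-free bounds

Parametrize the window of length $L$ by

$$s_m=L\theta_+b,\qquad\frac jm\,s_j=L\theta_+(1-b)\beta_j\quad(m<j<m+L),$$

where $b\in[0,1]$ and $\beta$ is a probability vector. The Jacobian is proportional to $\theta_+^{L-1}(1-b)^{L-2}$.

Fix $\theta_+$, $\beta$ and the gaps outside the window. The window contributes

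$$mL\theta_+\Big[b\,\frac{G_{im}}m+(1-b)\sum_j\beta_j\frac{G_{ij}}j\Big]$$

to $\Lambda_i$. By Eq. (S1), this is nondecreasing in $b$. The conditional density of $b$ is therefore $(1-b)^{L-2}$ times a nonincreasing function.

Hence, given $\theta_+$, the ratio $s_m/(L\theta_+)$ is stochastically smaller than a beta variable $B$ with $\mathbb P(B>u)=(1-u)^{L-1}$. With the weights $(n-j)/(n-m)$, the second half of Eq. (S1) reverses the monotonicity. So, given $\theta_-$, the ratio $s_m/(L\theta_-)$ is stochastically larger than $B$. This proves Eq. (4).

Since $n\Lambda_{n-1}=\sum_jjs_j$ and $n\Lambda_1=\sum_j(n-j)s_j$, the two bounds are attained by $f\propto e^{-\Lambda_{n-1}}$ and $f\propto e^{-\Lambda_1}$, respectively. ∎

### B. The single-seat limit

Take $m=1$ and rescale so that $\langle s_1\rangle=1$. Let $\theta$ be whichever of $\theta_\pm$ has mean tending to one.

By the conditional ordering just proved, we can couple $s_1$ with a beta variable $B$, independent of $\theta$, so that $s_1-LB\theta$ has a constant sign. Since $\langle LB\rangle=1$,

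$$\langle|s_1-LB\theta|\rangle=|\langle\theta\rangle-1|.$$

Let $\Gamma$ be an independent gamma variable with shape $L$ and unit scale. Then $B\Gamma$ is a mean-one exponential variable independent of $\theta$, and

$$\langle|s_1-\theta B\Gamma|\rangle\le|\langle\theta\rangle-1|+\langle\theta\rangle/\sqrt L\longrightarrow0. \tag{S10}$$

The survival function $S$ of $s_1$ is log-concave, so $S(x)\le e^{-F(0)x}$. As the mean is one, $F\le F(0)\le1$. Also $\langle s_1^2\rangle\le2$, because $\rho\ge0$ in Sec. S3 B. Every subsequence therefore has a further subsequence along which $S$ converges uniformly to a continuous log-concave survival function of mean one.

By Eq. (S10), this limit is also a limit of survival functions of mixtures of exponentials, so it is log-convex. Being both log-concave and log-convex, with mean one, it equals $e^{-x}$. Equation (S8) turns uniform convergence of $S$ into convergence in total variation. This proves Theorem 3(ii). ∎

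## S6. The Random Voting Model with $n$ Candidates

Divide all weights by the largest one. The other $n-1$ ratios are independent and uniform on $(0,1)$. Rank them as $w_1\ge\dots\ge w_{n-1}$, set $w_n=0$, and put $d_j=w_j-w_{j+1}$. The vector $(d_j)$ has density $(n-1)!$ on the set where $d_j\ge0$ and $\sum_jd_j\le1$.

The event $\mu>t$ is $1-w_1>t(1+\sum_jw_j)$, that is,

$$\sum_{j=1}^{n-1}(1+jt)\,d_j<1-t .$$

This is a simplex inside the support, and its volume gives Eq. (5). For $n=3$, differentiation recovers the density

$$\frac{(1-\mu)(5+7\mu)}{(1+\mu)^2(1+2\mu)^2}$$

of Ref. [3].

At $t=2x/n^2$, the product in Eq. (5) tends to $e^{-x}$ as $n\to\infty$. For $n\ge4$ it is at most $(1+x/n)^{-\lfloor n/2\rfloor}\le1/(1+cx^2)$. Dominated convergence gives $n^2\langle\mu\rangle/2\to1$, so $\mu/\langle\mu\rangle$ converges in law to $E_1$. ∎
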